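# Size Bounds for Strategyproof Preference Aggregation Using CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large an aggregate of Conditional Preference Networks (CP-nets) must be if no voter is to gain by misreporting. Attributes are binary, disagreement is counted over swaps, and a voter may hold and report any complete preference table. Consider $t$ voters, an integer $k\ge3$, and at least $tk$ potential parents. We prove that every deterministic strategyproof $\rho$-approximation maps some tables with at most $k$ parents each to a table with at least $q(k-2)$ parents, where $q=\lceil t/(\rho+1)\rceil$. A majority vote in a fixed committee needs at most $(2q-1)k$ parents, which is exactly optimal among such mechanisms that are also non-bossy. Consequently, deterministic strategyproof mechanisms with outputs of polynomial size have approximation ratio $\Omega(t)$, the order attained by a dictatorship. No complexity assumption is needed. Up to a factor of three, and with slightly more attributes, the lower bound extends to mechanisms that aggregate entire acyclic CP-nets into an acyclic CP-net. Randomization avoids it.

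## Introduction

Preference aggregation turns the preferences of several voters into one collective preference. When outcomes are vectors of attribute values, both the individual and the collective preferences need a compact representation. CP-nets (Boutilier et al. 2004) provide one. They consist of statements such as *"If the main course is fish, I prefer white wine to red."* Here the main course is a parent of the wine. The statements about one attribute form its Conditional Preference Table (CPT), whose size is exponential in the number of parents.

Ali et al. (2021) measure the quality of an aggregate by its total disagreement with the voters on *swaps*, that is, on pairs of outcomes differing in one attribute. A majority vote on every swap is optimal, but its table can be exponentially larger than the input. Ali, Yang, and Zilles (2024) therefore study two approximation algorithms. One returns the best input CPT, and the other returns the best CPT over an input parent set. Both have small outputs and approximation ratio at most 2.

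The majority vote has a second virtue: it is *strategyproof*. No voter can bring the aggregate closer to her own CPT by reporting a different one. We ask whether this property can survive the passage to small, approximately optimal aggregates.

For deterministic mechanisms that accept all CPTs as reports, it cannot. Suppose there are $t$ voters and at least $tk$ potential parents, with $k\ge3$ and $1\le\rho\le t$. Our main result is that a strategyproof $\rho$-approximation needs $\Theta(tk/\rho)$ parents in the worst case over inputs with at most $k$ parents each. The optimal solution never needs more than $tk$. Thus, once strategyproofness is required, accepting a constant ratio saves only a constant factor in the number of parents. The upper bound comes from letting a fixed committee vote. Under the additional axiom of non-bossiness, we show that the committee is exactly optimal.

The lower bound rests on a tension between small and large reports. If a voter's CPT has only a few exceptional rules, she welcomes exceptions in the aggregate only when it depends on nearly all of her parents. A mechanism that keeps its outputs small must therefore ignore the exceptions of a diverse electorate. Yet it must grant an exception that all voters request in identical terms. Somewhere between these two situations, a voter gains by lying.

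We then apply the argument in three further settings. For unanimous strategyproof mechanisms that map unconditional inputs to unconditional outputs, it shows that polynomial size is incompatible with anonymity, even without any approximation guarantee. It also covers mechanisms that treat an acyclic CP-net as a whole. Finally, it bounds the randomness that a lottery over strategyproof mechanisms needs in order to escape the lower bound.

## Related Work

CP-nets have been aggregated by keeping all inputs and voting at query time (Rossi, Venable, and Walsh 2004), and by taking majorities on swaps (Conitzer, Lang, and Xia 2011). Xia and Conitzer (2010) study strategyproof voting in multi-issue domains when the result is a single outcome. Our objective function and size measure are those of Ali et al. (2021) and Ali, Yang, and Zilles (2024). Their size lower bound concerns optimal solutions. Without an incentive constraint, it does not extend to ratio 2, which the best input attains (Endriss and Grandi 2014).

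When voters may have arbitrary separable preferences over sets of binary issues, strategyproof mechanisms with full range decide each issue separately (Barberà, Sonnenschein, and Zhou 1991). Dietrich and List (2007) give a related characterization in judgment aggregation. These theorems do not apply here, because our voters only count disagreements. Strategyproofness for this Hamming distance is a weaker requirement (see Dokow and Falik 2012). It admits mechanisms that couple different swaps, and the appendix gives an example.

The closest lower bounds known to us are those for strategyproof classification (Meir, Procaccia, and Rosenschein 2012) and for location on subsets of the binary cube (Dokow et al. 2012). They confine the output to a particular set fixed in advance. In our setting every CPT is a permissible output and the optimal mechanism is strategyproof. The only constraint is that small inputs have small outputs.

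Papadimitriou, Schapira, and Singer (2008) exhibit a public project problem for which truthfulness and efficient approximation are attainable separately but not together. Our separation has the same form, but it involves no payments and concerns the size of the answer.

## Preliminaries

Let $V_1,\ldots,V_n$ be binary attributes. A *context* over a set $P$ of attributes is an assignment of values to $P$. A CPT for $V_n$ with parent set $P\subseteq\{V_1,\ldots,V_{n-1}\}$ has one *rule* per context over $P$, stating either $0\succ1$ or $1\succ0$. Its *size* is $2^{|P|}$. A CP-net has one CPT per attribute, and it is *acyclic* if its parent relation is. Except in the section on entire CP-nets, we follow Ali, Yang, and Zilles (2024) and aggregate CPTs for $V_n$ only.

### Set Representation of CPTs

A swap over $V_n$ is determined by the values of the other attributes, so we identify it with an element of $\mathcal S=\{0,1\}^{n-1}$. We identify a CPT with the set $N\subseteq\mathcal S$ of swaps on which it votes $1\succ0$. Irrelevant parents are always removed. Thus $Pa(N)$ is the set of attributes on which membership in $N$ depends. The two CPTs without parents, $\emptyset$ and $\mathcal S$, are called *separable*.

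The swap disagreement of two CPTs is $\Delta(N,N')=|N\mathbin{\triangle}N'|$. We often use the identity

$$\Delta(H,N)-\Delta(\emptyset,N)=|H|-2|H\cap N|.\tag{1}$$

It says that a voter with CPT $N$ weakly prefers $H$ to $\emptyset$ exactly when $N$ contains at least half of $H$.

### Problem Formulation

The voters are $[t]=\{1,\ldots,t\}$. A *problem instance* is a tuple $T=(N_1,\ldots,N_t)$ of CPTs, and its size is $\|T\|=\sum_s2^{|Pa(N_s)|}$. It is *$k$-bounded* if each $N_s$ has at most $k$ parents. The objective function is

$$f_T(N)=\sum_{s=1}^t\Delta(N,N_s).$$

For $C\subseteq[t]$, let $T[C\leftarrow N]$ be the instance obtained by replacing the reports of all voters in $C$ with $N$. Let $N^C$ be the instance in which the voters in $C$ report $N$ and all others report $\emptyset$.

**Definition 1.** A *mechanism*, for given $n$ and $t$, is a function $\Phi$ from problem instances to CPTs. It is

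- *strategyproof* if $\Delta(\Phi(T),N_s)\le\Delta(\Phi(T[s\leftarrow N]),N_s)$ for all $T$, $s$, and $N$;
- a *$\rho$-approximation* if $f_T(\Phi(T))\le\rho f_T(N)$ for all $T$ and $N$;
- *unanimous* if $\Phi(N,\ldots,N)=N$ for all $N$;
- *non-bossy* if a voter whose misreport leaves her own disagreement with the output unchanged also leaves that of every other voter unchanged.

We write $m_k(\Phi)$ for the maximum of $|Pa(\Phi(T))|$ over all $k$-bounded instances $T$.

Mechanisms are deterministic, and strategyproofness is required for all CPTs, including those with more than $k$ parents. Every $\rho$-approximation is unanimous. Non-bossiness is a welfare version of the axiom of Satterthwaite and Sonnenschein (1981).

The following lemma is standard in mechanism design without payments (see, e.g., Lu et al. 2010).

**Lemma 2.** *Let $\Phi$ be strategyproof. For all $T$, $C$, and $N$,*

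$$\Delta(\Phi(T[C\leftarrow N]),N)\le\Delta(\Phi(T),N).$$

*In particular, $\Phi(T)=N$ implies $\Phi(T[C\leftarrow N])=N$.*

*Proof.* Replace the reports one at a time. If a replacement moved the output farther from $N$, a voter with true CPT $N$ would gain by undoing it. ∎

Throughout, $\rho\ge1$ and

$$q=\left\lceil\frac{t}{\rho+1}\right\rceil .$$

Since $q\le\lceil t/2\rceil$, we have $2q-1\le t$.

## Committees as Approximate Solutions

The *committee mechanism* considers only the voters $1,\ldots,2q-1$. On each swap, it outputs the preference held by at least $q$ of them. For $q=1$ it is a dictatorship.

**Proposition 3.** *The committee mechanism is a strategyproof and non-bossy $\rho$-approximation. On $k$-bounded instances, its output has at most $(2q-1)k$ parents.*

*Proof.* A voter can change the output only on swaps on which she is pivotal. On these swaps, the output agrees with her when she is truthful. Hence every change she causes by misreporting strictly increases her disagreement. This gives both strategyproofness and non-bossiness.

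On every swap, at least $q$ voters agree with the output. If the output is not optimal on that swap, it incurs at most $t-q$ disagreements there, while the optimum incurs at least $q$. The ratio follows from $(t-q)/q\le\rho$.

Finally, every parent of the output is a parent of some committee member's CPT. ∎

## A Lower Bound for All Strategyproof Mechanisms

The committee mechanism ignores most voters when $\rho$ is large. Our main result shows that it is nevertheless within a constant factor of optimal in its number of parents.

**Theorem 4.** *Let $k\ge3$ and $n-1\ge tk$. Every strategyproof $\rho$-approximation $\Phi$ satisfies*

$$m_k(\Phi)\ge q(k-2).$$

For example, both approximation algorithms of Ali, Yang, and Zilles (2024) have $m_k\le k$ and ratio at most 2. Taking $t\ge4$ and $k=5$ shows that both are manipulable under every deterministic way of breaking ties.

To state the general consequence, fix $t$ and consider a family of mechanisms, one for each $n$. Say that it has *degree* $d\ge1$ if its outputs have size at most $p(n)\|T\|^d$ for some polynomial $p$. A polynomial-time algorithm that handles all $n$ and $t$ has a degree independent of $t$.

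**Corollary 5.** *A family of strategyproof $\rho$-approximations of degree $d$ for $t$ voters has $\rho\ge t/\lfloor d\rfloor-1$. In particular, if $d<2$, it does not improve on the ratio $t-1$ of a dictatorship.*

*Proof.* Put $k=\lfloor(n-1)/t\rfloor$. A $k$-bounded instance has size at most $t2^k$, so $m_k(\Phi)\le dk+O(\log n)$. For all sufficiently large $n$, therefore,

$$\left\lfloor\frac{m_k(\Phi)}{k-2}\right\rfloor\le\lfloor d\rfloor.\tag{2}$$

Theorem 4 now gives $t/(\rho+1)\le q\le\lfloor d\rfloor$. ∎

We derive Theorem 4 from a statement that does not mention approximation.

**Definition 6.** A set $C\subseteq[t]$ is *effective* for $\Phi$ if $\Phi(T)\ne\emptyset$ for some instance $T$ in which all voters outside $C$ report $\emptyset$.

If $\Phi$ is unanimous, then $[t]$ is effective and the empty set is not. Hence inclusion-minimal effective sets exist and are nonempty.

**Theorem 7.** *Let $k\ge3$ and $n-1\ge tk$. If $\Phi$ is unanimous and strategyproof, and $C$ is an inclusion-minimal effective set, then $m_k(\Phi)\ge|C|(k-2)$.*

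The proof uses Lemmas 8–10, which assume the premises of Theorem 7. Fix pairwise disjoint *blocks* $B_1,\ldots,B_t\subseteq\{V_1,\ldots,V_{n-1}\}$ of $k$ attributes each.

A CPT is *sparse for $s$* if its parents lie in $B_s$ and it votes $1\succ0$ in at most three contexts over $B_s$. Note that $\emptyset$ is sparse for $s$, and that any set of at most three swaps is contained in a CPT that is sparse for $s$. An instance is *sparse* if each $s\in C$ reports a CPT that is sparse for $s$, and all other voters report $\emptyset$. Sparse instances are $k$-bounded.

**Lemma 8.** *If $N$ is sparse for $s$, $H\ne\emptyset$, and $|H\cap N|\ge|H|/2$, then $|Pa(H)\cap B_s|\ge k-2$.*

*Proof.* Suppose that three attributes of $B_s$ are not parents of $H$. Then $H$ splits into groups of eight swaps that differ only in these attributes. The swaps in one group have eight different contexts over $B_s$, so at most three of them lie in $N$. Hence $|H\cap N|\le3|H|/8<|H|/2$. ∎

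Next we show that $C$ can obtain an output consisting of only one or two swaps.

**Lemma 9.** *There is a CPT $X$ with $1\le|X|\le2$ and $\Phi(X^C)=X$.*

*Proof.* Since $C$ is effective, Lemma 2 yields a nonempty $X$ with $\Phi(X^C)=X$. Choose one of minimum cardinality, and suppose $|X|\ge3$. Delete one swap from $X$ to obtain $Y$, and let $Z=\Phi(Y^C)$.

The instance $Y^C$ arises from $X^C$ when the voters in $C$ switch to $Y$. Lemma 2 gives $\Delta(Z,Y)\le\Delta(X,Y)=1$. Since $|Y|\ge2$, it follows that $Z\ne\emptyset$.

The instance $Y^C$ also arises from $(Y,\ldots,Y)$ when the voters outside $C$ switch to $\emptyset$. Unanimity and Lemma 2 give $|Z|\le|Y|<|X|$.

By Lemma 2 once more, $\Phi(Z^C)=Z$. This contradicts the choice of $X$. ∎

The CPT $X$ has very many parents. The key step is to replace it with sparse reports.

**Lemma 10.** *There is a sparse instance $T$ with $\Phi(T)\ne\emptyset$.*

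*Proof.* Suppose there is none. Write $C=\{s_1,\ldots,s_r\}$ and take $X$ from Lemma 9. An instance is *at stage $j$* if it arises from a sparse instance by replacing the reports of $s_1,\ldots,s_j$ with $X$. We prove by induction that $\Phi$ outputs $\emptyset$ on every instance at stage $j$. For $j=0$, this is our supposition.

Let $T$ be at stage $j\ge1$, and put $H=\Phi(T)$. For every $N$ that is sparse for $s_j$, the instance $T[s_j\leftarrow N]$ is at stage $j-1$. Thus

$$\Phi(T[s_j\leftarrow N])=\emptyset.\tag{3}$$

In particular, voter $s_j$, whose CPT in $T$ is $X$, can obtain the output $\emptyset$. Strategyproofness and (1) imply

$$|H|\le2|H\cap X|\le4.$$

Suppose $H\ne\emptyset$. Choose $N$, sparse for $s_j$, containing at least $\min\{3,|H|\}$ swaps of $H$. This is more than half of $H$, so (1) gives $\Delta(H,N)<\Delta(\emptyset,N)$. If the true CPT of $s_j$ is $N$, she obtains $\emptyset$ by being truthful, by (3), and she obtains $H$ by reporting $X$. This contradicts strategyproofness. Hence $H=\emptyset$, which completes the induction.

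The instance $X^C$ is at stage $r$, so $\Phi(X^C)=\emptyset$. This contradicts Lemma 9. ∎

*Proof of Theorem 7.* Take $T=(N_1,\ldots,N_t)$ from Lemma 10, and put $H=\Phi(T)$. Let $s\in C$. Since $C\setminus\{s\}$ is not effective, $\Phi(T[s\leftarrow\emptyset])=\emptyset$. Strategyproofness and (1) give $|H\cap N_s|\ge|H|/2$. By Lemma 8, $H$ has at least $k-2$ parents in $B_s$. The blocks are disjoint, so $|Pa(H)|\ge|C|(k-2)$. ∎

*Proof of Theorem 4.* Let $C$ be a minimal effective set, and take $X$ from Lemma 9. On the instance $X^C$, the output $X$ has objective value $(t-|C|)|X|$, while $\emptyset$ has value $|C||X|$. Hence $t-|C|\le\rho|C|$, so $|C|\ge q$. Apply Theorem 7. ∎

Ali, Yang, and Zilles (2024) note that a CPT can be stored by listing only the rules with its less frequent preference. This does not avoid the lower bound. Let $k\ge5$, take one further potential parent outside the blocks, and let $G$ be the set of swaps on which it has value 1. The mechanism

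$$T\longmapsto\Phi(N_1\mathbin{\triangle}G,\ldots,N_t\mathbin{\triangle}G)\mathbin{\triangle}G$$

is again a strategyproof $\rho$-approximation. The proofs above give it an output $H$ with at least $q(k-2)$ parents in the blocks, and with $|H|\le2|N_s|\le6\cdot2^{-k}|\mathcal S|$ for $s\in C$. So $\Phi$ outputs $H\mathbin{\triangle}G$ on a $(k+1)$-bounded instance. This CPT has at least $2^{q(k-2)}$ rules, and each of the two preferences occurs in more than a quarter of them.

## Optimal Size for Non-Bossy Mechanisms

For large $k$, Theorem 4 and Proposition 3 differ by a factor of at most about two. Non-bossiness closes the gap for every $k$.

**Theorem 11.** *Let $k\ge1$ and $n-1\ge tk$. The minimum of $m_k(\Phi)$ over all strategyproof, non-bossy $\rho$-approximations is exactly $(2q-1)k$.*

We first show that such a mechanism must respect large majorities on each individual swap.

**Lemma 12.** *Let $\Phi$ be a strategyproof, non-bossy $\rho$-approximation. For every instance $T$ and every swap $x$, at least $q$ voters agree with $\Phi(T)$ on $x$.*

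*Proof.* Put $H=\Phi(T)$ and $H'=H\mathbin{\triangle}\{x\}$. Let $C$ be the set of voters who agree with $H$ on $x$. First replace their reports with $H$. By Lemma 2, the output remains $H$.

Now replace the other reports with $H'$, one at a time. We claim that the current output $Z$ always satisfies

$$\Delta(Z,H')=1\quad\text{and}\quad\Delta(Z,N_u)=\Delta(H',N_u)+1$$

for every $u\notin C$ whose report has not yet been replaced. This holds initially, when $Z=H$.

Suppose that replacing the report of $u$ changes the output from $Z$ to $Z'$. Strategyproofness, the triangle inequality, and Lemma 2 give

$$\Delta(H',N_u)+1\le\Delta(Z',N_u)\le\Delta(H',N_u)+\Delta(Z',H')\le\Delta(H',N_u)+1.$$

Equality holds throughout. Thus $\Delta(Z',H')=1$, and the disagreement of the output with $N_u$ is unchanged. By non-bossiness, so are the disagreements of the remaining voters. This proves the claim.

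In the final instance, the output has objective value at least $t-|C|$, while $H'$ has value $|C|$. Hence $|C|\ge q$. ∎

*Proof of Theorem 11.* Proposition 3 gives the upper bound. For the lower bound, take disjoint blocks $B_s$ of size $k$. Let $N_s$ vote $1\succ0$ exactly when an odd number of attributes in $B_s$ have value 1. These are symmetric CPTs with disjoint parent sets, as considered by Ali, Yang, and Zilles (2024). Put $H=\Phi(T)$.

Suppose that at most $2q-2$ blocks are contained in $Pa(H)$. Partition their voters into sets $C_0$ and $C_1$, each of size at most $q-1$. Choose a swap $x$ on which exactly the voters in $C_1$ vote $1\succ0$. In each block not contained in $Pa(H)$, flip one attribute outside $Pa(H)$. On the resulting swap $x'$, exactly the voters in $C_0$ vote $0\succ1$.

The CPT $H$ votes the same way on $x$ and $x'$. On one of these swaps, it therefore agrees with at most $q-1$ voters, contradicting Lemma 12. So $Pa(H)$ contains at least $2q-1$ blocks. ∎

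## Mechanisms Without an Approximation Guarantee

One might give up the objective function and ask only that voters be treated equally. A mechanism is *anonymous* if permuting the voters never changes its output. It *preserves separability* if its output is separable whenever all inputs are. The majority vote with ties broken toward $0\succ1$ preserves separability, as do both approximation algorithms of Ali, Yang, and Zilles (2024).

**Theorem 13.** *Let $k\ge3$ and $n-1\ge tk$. Let $\Phi$ be a unanimous, strategyproof mechanism that preserves separability, and put $c=\lfloor m_k(\Phi)/(k-2)\rfloor$.*

*(a) There is a set $K$ of at most $4^c/2$ voters whose reports determine the output whenever all inputs are separable. If the voters in $K$ report the same separable CPT, then this CPT is the output, whatever CPTs the others report.*

*(b) If $\Phi$ is anonymous, then $m_k(\Phi)\ge(k-2)(t+1)/2$.*

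*Proof.* Define $W(C)=1$ if $\Phi(\mathcal S^C)=\mathcal S$, and $W(C)=0$ if $\Phi(\mathcal S^C)=\emptyset$. By Lemma 2, switching reports to $\mathcal S$ cannot decrease the cardinality of the output. Hence $W(C)=1$ exactly when $C$ is effective. So $W$ is a nonconstant monotone Boolean function. By Theorem 7, every minimal $C$ with $W(C)=1$ has at most $c$ members.

Complementing all inputs and the output of $\Phi$ preserves our premises and the value of $m_k$. Applying Theorem 7 to the complemented mechanism shows that every minimal $C$ with $W([t]\setminus C)=0$ also has at most $c$ members.

(a) On every input, the value of $W$ is therefore forced by at most $c$ of the input bits. A Boolean function with this property depends on at most $4^c/2$ variables (Wellens 2020, Theorem 3.14). Let $K$ be the set of voters on which $W$ depends. Then $W(K)=W([t])=1$.

Suppose all voters in $K$ report $\mathcal S$ in an instance $T$. Switching the other voters to $\emptyset$ and applying Lemma 2 gives $|\Phi(T)|\ge|\Phi(\mathcal S^K)|=|\mathcal S|$. Thus $\Phi(T)=\mathcal S$. The case of $\emptyset$ is symmetric.

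(b) By anonymity, there is an integer $a\in[t]$ such that $W(C)=1$ exactly when $|C|\ge a$. The two kinds of minimal sets have sizes $a$ and $t-a+1$. Hence $c\ge(t+1)/2$. ∎

By (2), a family of such mechanisms of degree $d$ has $|K|\le4^d/2$ for all sufficiently large $n$, however many voters there are. It cannot be anonymous if $t\ge2d$.

## Aggregating Entire CP-Nets

The objective function decomposes over attributes, but incentives need not. A mechanism could compensate a voter in one table for a loss in another. We show that this saves at most a constant factor in the lower bound.

In this section, a mechanism maps $t$ acyclic CP-nets to an acyclic CP-net. We identify a net with the set of swaps, over all attributes, on which it votes $1\succ0$. The disagreement $\Delta$ counts all these swaps, and the approximation ratio refers to the best acyclic net. Identity (1) and Lemma 2 remain valid.

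**Theorem 14.** *Let $k\ge3$ and $n-1\ge t(k+1)$. For every strategyproof $\rho$-approximation on acyclic CP-nets, there is an instance in which every input CPT has at most $k$ parents, but some output CPT has at least $q(k-2)/3$ parents.*

*Proof.* Take disjoint blocks $B_s\subseteq\{V_1,\ldots,V_{n-1}\}$ of size $k+1$. Call a net *sparse for $s$* if there is a $k$-element set $P\subseteq B_s$ such that:

- all CPTs are empty, except possibly those of two attributes outside $P$;
- each of these two CPTs has its parents in $P$, and votes $1\succ0$ in at most two contexts over $P$.

Such a net is acyclic. Fix a swap $x$ over $V_n$. For any swap $y$, say over $V_i$, some net that is sparse for $s$ contains both $x$ and $y$: choose $P\subseteq B_s\setminus\{V_i\}$.

The net $X=\{x\}$ is acyclic, and unanimity gives $\Phi(X,\ldots,X)=X$. Repeat the induction of Lemma 10 with this $X$ and with all $t$ voters. The inequality $|H|\le2|H\cap X|$ now says that a nonempty output $H$ has the form $\{x\}$ or $\{x,y\}$. A sparse net contains it, which yields the same contradiction. Hence some instance of sparse nets has a nonempty output.

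Choose such an instance $T$ with the fewest nonempty inputs. Let $C$ be the set of voters with nonempty inputs, and put $H=\Phi(T)$. Lemma 2 gives $\Phi(H^C)=H$, so $|C|\ge q$ as in the proof of Theorem 4. By the choice of $T$, each $s\in C$ can obtain $\emptyset$ by reporting $\emptyset$. Thus $|H\cap N_s|\ge|H|/2$.

Let $H_i$ be the CPT of $H$ for $V_i$. Say that $H_i$ *serves* $s$ if it has at least $k-2$ parents in $B_s$. If it does not, then three attributes of the set $P$ used by $N_s$ are not parents of $H_i$. The counting argument of Lemma 8 then gives $|H_i\cap N_s|\le|H_i|/4$.

Let $w_s$ be the fraction of the swaps of $H$ that belong to CPTs serving $s$. For $s\in C$, we obtain $w_s+(1-w_s)/4\ge1/2$, so $w_s\ge1/3$. Averaging over the attributes with weights $|H_i|/|H|$ shows that some $H_i$ serves at least $|C|/3$ voters. This CPT has at least $q(k-2)/3$ parents. ∎

## Randomized Mechanisms

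We return to CPTs for $V_n$. A *truthful lottery* is a probability distribution over strategyproof mechanisms. It is a $\rho$-approximation if $\mathbb E[f_T(\Phi(T))]\le\rho f_T(N)$ for all $T$ and $N$.

Drawing the committee at random avoids the lower bound. This is an application of known ideas, namely majorities of samples for consensus strings (Li, Ma, and Wang 2002) and sampling from expander neighborhoods (Goldreich and Wigderson 1997). Theorem 7 shows how much randomness is necessary.

**Proposition 15.**

*(a) For every even $D\ge4$ and all sufficiently large $t$, some uniform lottery over $t$ strategyproof mechanisms is a $(1+6/\sqrt D)$-approximation. Each of these mechanisms has $m_k\le Dk$ for all $k$.*

*(b) Let $k\ge3$ and $n-1\ge tk$. Suppose a truthful lottery is a $\rho$-approximation, and every mechanism in its support has $m_k\le m$. If $c=\lfloor m/(k-2)\rfloor<t$, then no mechanism has probability greater than $\rho c/(t-c)$.*

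*Proof.* Part (a) is proved in the appendix.

For (b), let $\Phi$ have probability $\pi>0$. On unanimous instances the expected objective value is zero, so $\Phi$ is unanimous. Theorem 7 and Lemma 9 give a set $C$ with $|C|\le c$ and a nonempty $X$ with $\Phi(X^C)=X$. Comparing the lottery with $\emptyset$ on the instance $X^C$ yields $\pi(t-|C|)|X|\le\rho|C||X|$. The claim follows. ∎

For a constant ratio and $O(k)$ output parents, a truthful lottery thus needs $\Omega(t)$ mechanisms in its support, and $t$ mechanisms suffice.

## Conclusions

The exponential size of optimal CP-net aggregates can be avoided by approximation, but not by deterministic strategyproof approximation with a constant ratio. For $k\ge3$, $1\le\rho\le t$, and enough attributes, such a mechanism needs $\Theta(tk/\rho)$ parents on $k$-bounded inputs. A fixed committee attains this order, and it is exactly optimal under non-bossiness.

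We have not determined the exact bound without non-bossiness, and Theorem 4 does not cover $k\le2$. We also do not know whether preservation of separability can be dropped from Theorem 13(b).

Two relaxations of the model remain open. Our proofs use CPTs with more than $k$ parents, so they do not apply when all true and reported CPTs obey a publicly known bound of $k$ parents. Also, the manipulations we find may improve a voter's position on only a small fraction of the swaps. It would be interesting to know how the required size depends on the gain from lying that one is willing to tolerate.

## References

Ali, A. M. H.; Hamilton, H. J.; Rayner, E.; Yang, B.; and Zilles, S. 2021. Aggregating preferences represented by conditional preference networks. In *ADT*.

Ali, A. M. H.; Yang, B.; and Zilles, S. 2024. Approximation algorithms for preference aggregation using CP-nets. In *AAAI*. arXiv:2312.09162.

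Alon, N. 2021. Explicit expanders of every degree and size. *Combinatorica* 41.

Barberà, S.; Sonnenschein, H.; and Zhou, L. 1991. Voting by committees. *Econometrica* 59.

Boutilier, C.; Brafman, R. I.; Domshlak, C.; Hoos, H. H.; and Poole, D. 2004. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21.

Conitzer, V.; Lang, J.; and Xia, L. 2011. Hypercubewise preference aggregation in multi-issue domains. In *IJCAI*.

Dietrich, F.; and List, C. 2007. Strategy-proof judgment aggregation. *Economics and Philosophy* 23.

Dokow, E.; and Falik, D. 2012. Models of manipulation on aggregation of binary evaluations. In *COMSOC*.

Dokow, E.; Feldman, M.; Meir, R.; and Nehama, I. 2012. Mechanism design on discrete lines and cycles. In *EC*.

Endriss, U.; and Grandi, U. 2014. Binary aggregation by selection of the most representative voter. In *AAAI*.

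Goldreich, O.; and Wigderson, A. 1997. Tiny families of functions with random properties: A quality-size trade-off for hashing. *Random Structures & Algorithms* 11.

Li, M.; Ma, B.; and Wang, L. 2002. Finding similar regions in many sequences. *JCSS* 65.

Lu, P.; Sun, X.; Wang, Y.; and Zhu, Z. A. 2010. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *EC*.

Meir, R.; Procaccia, A. D.; and Rosenschein, J. S. 2012. Algorithms for strategyproof classification. *Artificial Intelligence* 186.

Papadimitriou, C.; Schapira, M.; and Singer, Y. 2008. On the hardness of being truthful. In *FOCS*.

Rossi, F.; Venable, K. B.; and Walsh, T. 2004. mCP nets: Representing and reasoning with preferences of multiple agents. In *AAAI*.

Satterthwaite, M. A.; and Sonnenschein, H. 1981. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies* 48.

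Wellens, J. 2020. Relationships between the number of inputs and other complexity measures of Boolean functions. arXiv:2005.00566.

Xia, L.; and Conitzer, V. 2010. Strategy-proof voting rules over multi-issue domains with restricted preferences. In *WINE*.

## Appendix

### A Strategyproof Mechanism That Couples Swaps

Let $t=2$ and fix an order on the swaps. If $N_1\ne\emptyset$ and $N_1\cap N_2=\emptyset$, output the singleton containing the first swap of $N_1$. Otherwise output $N_1\cap N_2$. This mechanism is unanimous.

If $N_1=\emptyset$, voter 1 obtains her own CPT and voter 2 has no influence. So assume $N_1\ne\emptyset$. Voter 2 can obtain only nonempty subsets of $N_1$, and truthfulness gives her a closest one. Voter 1 can obtain only singletons and subsets of $N_2$. By (1), she can improve on $\emptyset$ by at most $\max\{1,|N_1\cap N_2|\}$, which truthfulness achieves. Hence the mechanism is strategyproof.

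Its decision on one swap depends on the votes on other swaps. It also violates non-bossiness. If $N_1=\{x,y\}$ and $N_2=\{x\}$, voter 1 can change the output from $\{x\}$ to $\{y\}$ by reporting $\{y\}$. This costs her nothing and harms voter 2.

### Proof of Proposition 15(a)

Alon (2021) proves the following for every degree $D\ge3$, every $\varepsilon>0$, and all sufficiently large $t$ with $tD$ even. There is an explicit $D$-regular graph on $t$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{D-1}+\varepsilon$. Take such a graph on the voters, with $\varepsilon$ small enough that this bound is at most $2\sqrt D$.

Choose a vertex $v$ uniformly at random. On each swap, output the majority preference of its $D$ neighbors, breaking ties toward $0\succ1$. As in Proposition 3, each resulting mechanism is strategyproof and has $m_k\le Dk$.

Fix a swap, and let $p\le1/2$ be the fraction of all voters in the minority on it. If $p\in\{0,1/2\}$, the output is optimal on this swap. Otherwise put $\delta=1-2p$, and let $p_v$ be the fraction of the neighbors of $v$ who belong to that minority. Regularity and the eigenvalue bound give

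$$\mathbb E[p_v]=p,\qquad\mathbb E[(p_v-p)^2]\le\frac4D\,p(1-p).$$

The output follows the minority only if $p_v\ge1/2$. By the inequalities of Markov and Chebyshev, this has probability

$$\theta\le\min\left\{2p,\ \frac{16p}{D\delta^2}\right\}.$$

The expected disagreement on the swap is at most $t(p+\delta\theta)$, and the optimum is $tp$. Their ratio is at most

$$1+\min\left\{2\delta,\ \frac{16}{D\delta}\right\}\le1+\sqrt{32/D}\le1+\frac6{\sqrt D}.$$

Summing over all swaps proves the claim. ∎
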